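# A Sharp Threshold for Persuasion Gains from Peer Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants at least $k$ of $n$ receivers to take her preferred action, where $n/2\le k<n$. Each receiver sees the messages of his neighbors in a network, and the prior is too unfavorable for the sender to succeed with certainty. Kerman, Tenev and Zabarnyi (2025) showed that in several structured families of networks, adding links raises her value to that of private signaling. We show that she can reach this value in *every* network in which each receiver has at least $d^*(n,k)$ non-neighbors, and we characterize the least such threshold exactly. Two disjoint cliques are the worst case. The threshold is $2$ for $k=n/2$ and $n\ge4$. It is $\log_2\log_2 n-\frac12\log_2\log_2\log_2 n+O(1)$ for simple majority with odd $n$, and $\log_2 n+\frac12\log_2\log_2 n+O(1)$ for $k=n-1$. We also sharpen their theorem on stellar (hierarchical) components. If such a component contains more than half of the receivers, a single outside receiver suffices for a strict gain up to the private value, whatever the depth of the hierarchy.

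**Keywords:** Bayesian Persuasion; Networks; Critical Mass; Sperner Families

**JEL Classification:** C72, D72, D82, D85

## 1 Introduction

A platform that promotes a product can often do two things: design what its users are told, and introduce them to one another. Introductions might seem to work against it, since users who compare messages learn more. Yet a new link can also give a follower a source that his opinion leader lacks, after which the two can be addressed separately.

**Information spillovers.** Kerman, Tenev and Zabarnyi (2025), henceforth KTZ, study this effect in a model of Bayesian persuasion (Kamenica and Gentzkow, 2011). The sender needs $k$ of $n$ receivers, and every message is seen by the neighbors of its addressee. Her value is at most $V^n_k$, the value of private signaling. The main theorem of KTZ concerns networks with a *stellar* component, which is a nested hierarchy of hubs. Suppose the component has depth $\ell$ and more than $k$ members, and at least $\ell$ receivers lie outside it. Then adding links strictly raises the value to $V^n_k$. KTZ treat several other families by separate constructions.

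**Our focus.** We keep their model, with $n/2\le k<n$ and a prior for which $V^n_k<1$, and allow an arbitrary network. Call two distinct receivers *strangers* if they are not linked. **How many strangers must each receiver have for the sender to be sure of reaching $V^n_k$ by adding links, and what can she guarantee with fewer?**

**Our contribution.** We answer both questions.

- For $1\le d\le n/2$, we find the exact value that the sender can guarantee when every receiver has at least $d$ strangers. The worst network consists of two disjoint cliques, of sizes $n-d$ and $d$. This gives an exact arithmetic description of the threshold $d^*(n,k)$ at which the guarantee reaches $V^n_k$ (Theorem 2).
- We evaluate $d^*(n,k)$ up to an absolute additive constant, uniformly in $n$ and $k$ (Theorem 3). It is at most logarithmic in $n$, and at most doubly logarithmic when $k/n$ is bounded away from $1$.
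- A stellar component with $c$ members guarantees that $V^n_k$ can be reached, whatever the links outside it, if and only if $d^*(n,k)\le c<n$. The gain is strict when also $c>n-k$ (Theorem 4). In particular, the $\ell$ outside receivers required by KTZ can be replaced by one.

These results rest on bounds for the value of the best extension in terms of a single clique of the network (Theorem 1).

**Applications.** In an electorate of a million voters, $23$ strangers per voter are enough for every quota in our range. A sender who is free to create links can therefore undo the protection offered by almost complete communication. We do not limit the number of new links, and our constructions may use many.

### 1.1 An Illustrative Example

We borrow the parameters of the example in KTZ. A firm needs five of nine clients to adopt a product. The product is good with probability $1/3$, and a client adopts if his posterior is at least $1/2$. Public signaling yields $2/3$, while private signaling yields $14/15$.

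Suppose the clients form two disjoint cliques, $\{1,\dots,6\}$ and $\{7,8,9\}$. The larger clique acts as one and decides the outcome, so the value is $2/3$. Now link clients $1,2,3,4$ to $7$, client $5$ to $8$, and client $6$ to $9$. The remaining strangers are as follows.

| Client | $1,2,3,4$ | $5$ | $6$ | $7$ | $8$ | $9$ |
|---|---|---|---|---|---|---|
| Strangers | $8,9$ | $7,9$ | $7,8$ | $5,6$ | $1,2,3,4,6$ | $1,2,3,4,5$ |

None of these six sets contains another. This allows the firm to address the bloc $\{1,2,3,4\}$ and each of the other five clients privately.

For a good product, the firm recommends adoption to everyone. For a bad product, it recommends adoption to the bloc and client $i$ with probability $1/10$ for each $i\in\{5,\dots,9\}$, to $\{5,\dots,9\}$ with probability $2/5$, and otherwise to nobody. A recommendation to adopt induces the posterior $1/2$. The value is therefore $\frac13+\frac23\cdot\frac9{10}=\frac{14}{15}$.

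With cliques of sizes $7$ and $2$, the larger one can be split into only two blocs, and the best extension yields $8/9$. With sizes $8$ and $1$, it yields $2/3$ (Example 1). Theorem 2 shows that these are the worst cases. In *any* network on nine clients, two strangers per client guarantee $8/9$, and three guarantee $14/15$.

### 1.2 Related Literature

The closest work is KTZ, whose model and question we adopt. The private value $V^n_k$ is due to Kerman, Herings and Karos (2024); see also Arieli and Babichenko (2019). Kerman, Tenev and Tsodikovich (2025) give lower bounds on the value of a fixed network, and sufficient conditions for it not to hinder the sender. Proposition 1 below gives a necessary and sufficient condition. Private persuasion of weighted voters is studied by Kerman and Tenev (2025). We use it as a benchmark and claim no novelty for the linear program that describes it.

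Galperti and Perego (2025) and Babichenko, Talgam-Cohen, Xu and Zabarnyi (2021) use secret sharing to show that spillovers matter only through information domination. We use the same device. Babichenko et al. (Proposition 11) also apply Sperner's theorem to count the channels needed for private signaling when channels can be assigned freely. In our problem, each receiver can miss only the messages of his original strangers, and missing a message must be mutual. Lemmas 2 and 3 overcome these two constraints. Zabarnyi (2026) studies the computation of the value for a given domination hierarchy.

On the combinatorial side, our kernel is the minimal critical independent set of the complement graph (Levit and Mandrescu, 2012). The associated decomposition belongs to the theory of Tutte (1953) and Larson (2011). Our notion of balance is an instance of the balanced collections of Shapley (1967). Using Hadamard matrices to force very large weights goes back to Håstad (1994) and Alon and Vu (1997). We adapt this idea to reach every prescribed pair $(n,k)$. The matching determinant bound is a standard argument; see, e.g., Freixas and Kurz (2014).

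**Paper structure.** Section 2 recalls the model, and Section 3 relates networks to weighted voting. Section 4 presents the main results, and Section 5 concludes. Appendix A contains two combinatorial results, and Appendix B the remaining proofs.

## 2 Setup

**Communication.** The receivers are $N=\{1,\dots,n\}$. The state is $X$ with probability $\lambda$ and $Y$ otherwise. The sender commits to an *experiment*, which assigns to each state a finitely supported distribution over profiles of messages, one message per receiver. Countably many messages are available.

**Preferences.** A receiver chooses action $x$ if his posterior probability of $X$ is at least $1/2$, and action $y$ otherwise. The sender earns $1$ if at least $k$ receivers choose $x$, and $0$ otherwise. Throughout,
$$n/2\le k<n,\qquad 0<\lambda<\frac{k}{n+k}.$$
These are the assumptions of KTZ, except that we omit $k=n$, where all networks have the same value.

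**Information spillovers.** A *network* $g$ is an undirected graph on $N$. Receiver $i$ observes the messages addressed to $N_i(g)$, the set consisting of $i$ and his neighbors. The *value* $V_k(g)$ is the supremum of the sender's expected payoff over experiments. It lies between $2\lambda$ and
$$V^n_k=\lambda\left(1+\frac nk\right)$$
(KTZ, Proposition 1). An *extension* of $g$ is a network $g'\supsetneq g$ on $N$. It is *beneficial* if $V_k(g')>V_k(g)$. Our object of study is
$$V_k^+(g)=\max_{g'\supseteq g}V_k(g').$$

The set of strangers of $i$ is $D_i(g)=N\setminus N_i(g)$. When $g$ is understood, we write $D_i$ and $D(T)=\bigcup_{i\in T}D_i$. A *cluster* is a component that is a clique.

**Definition 1 (Domination).** Receiver $i$ *dominates* $j\ne i$ if $N_j(g)\subseteq N_i(g)$, or equivalently $D_i\subseteq D_j$. A *chain* is a set of receivers whose sets of strangers are nested. The *classes* of $g$ are the components of the graph that joins two receivers whenever one dominates the other.

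Logarithms are to base $2$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. For $d\ge1$, put
$$W(d)=\binom d{\lfloor d/2\rfloor}=\Theta\big(2^d/\sqrt d\big).$$
We have $d\le W(d)\le W(d+1)\le2W(d)$. By the theorems of Sperner (1928) and Dilworth (1950), the subsets of a $d$-element set can be partitioned into $W(d)$ families, each totally ordered by inclusion.

## 3 Basic Results

A *weight vector* $w$ is a finite list of nonnegative integers with sum $n$. We think of its entries as sizes of voting blocs. For a set $S$ of indices, let $w(S)=\sum_{t\in S}w_t$. Define
$$\nu_k(w)=\max\Big\{\sum_S f_S:\ f\ge0,\ \ \sum_{S\ni t}f_S\le1\text{ for every }t\Big\},\tag{1}$$
where $S$ ranges over the *winning* sets, those with $w(S)\ge k$. Put
$$\Phi_k(w)=\lambda\big(1+\nu_k(w)\big).$$
Zero entries do not affect these quantities.

**Definition 2 (Balance).** A weight vector is *$k$-balanced* if there is a random set of indices $S$ such that $w(S)=k$ always, and $\Pr(t\in S)=k/n$ whenever $w_t>0$.

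Each positive entry of such a vector is sometimes left out of $S$. Hence **no entry of a $k$-balanced vector exceeds $n-k$**. The vector of $n$ ones is always $k$-balanced.

**Lemma 1 (Weights).** *We have $\Phi_k(w)\le V^n_k$, with equality if and only if $w$ is $k$-balanced. Splitting an entry of $w$ into two does not lower $\Phi_k(w)$.*

The next result compares a network with weighted voting in both directions.

**Proposition 1 (Blocs and chains).** *Let $g$ be a network, and consider a partition of $N$ whose parts have sizes $w$.*

*(i) If every dominating pair lies within one part, some experiment on $g$ yields $\Phi_k(w)$.*

*(ii) If every part is a chain, then $V_k(g)\le\Phi_k(w)$.*

*(iii) If the parts are the classes of $g$, then $V_k(g)=V^n_k$ if and only if $w$ is $k$-balanced.*

Part (i) is the secret-sharing argument. For part (ii), we show that in state $Y$ the event that *some* member of a chain is persuaded obeys the same bound as the event that a single receiver is. Parts (i) and (iii) together show that a value of $V^n_k$ is always attained by an experiment.

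## 4 Persuasion Gains from Optimal Extensions

### 4.1 General Networks

Adding links shrinks the sets of strangers, and the sender wants to make these sets incomparable. This is difficult when many receivers have few strangers between them. We measure the difficulty by the *surplus*
$$\sigma(T)=|T|-|D(T)|,\qquad T\subseteq N.$$
The function $|D(\cdot)|$ is submodular, so the maximizers of $\sigma$ are closed under intersection.

**Definition 3 (Kernel).** The *kernel* $K$ of $g$ is the smallest set that maximizes $\sigma$.

The kernel is a clique (Lemma 4 in Appendix A). Since $\sigma(\emptyset)=0$, a nonempty kernel has positive surplus.

For $0\le p\le n$ and $d\ge1$, let
$$F_k(p,d)=\max\Big\{\Phi_k\big(w_1,\dots,w_{W(d)},\underbrace{1,\dots,1}_{n-p}\big):\ w_t\in\mathbb Z_{\ge0},\ \sum_{t=1}^{W(d)}w_t=p\Big\}.$$
This is the best value when $p$ receivers must be grouped into $W(d)$ blocs and the others are addressed individually. By Lemma 1, $F_k(p,d)$ is nonincreasing in $p$ and nondecreasing in $d$. It equals $V^n_k$ when $p\le W(d)$.

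**Theorem 1 (Kernel).** *Let $g$ have kernel $K$. If $K$ is empty, then $V^+_k(g)=V^n_k$. If $K$ is nonempty and each of its members has at least $d\ge1$ strangers, then*
$$F_k(|K|,d)\ \le\ V_k^+(g)\ \le\ F_k\big(|K|,|D(K)|\big).$$
*In particular, $V^+_k(g)=F_k(|K|,d)$ when all members of $K$ have the same $d\ge 1$ strangers.*

The lower bound takes two steps. First, each member of the kernel may choose which of his strangers to keep, without regard to the effect on anyone outside the kernel. Those effects can always be repaired.

**Lemma 2 (Repair).** *For each $i$ in the kernel $K$ of $g$, let $E_i$ be a nonempty subset of $D_i(g)$. There is a network $g'\supseteq g$ in which $i$ dominates $j$ only if $i,j\in K$ and $E_i\subseteq E_j$.*

Second, the choices can produce $W(d)$ blocs of any prescribed sizes, however the original sets of strangers overlap.

**Lemma 3 (Splitting).** *Let $(D_i)_{i\in K}$ be sets of size at least $d\ge1$, and let $w_1,\dots,w_{W(d)}$ be nonnegative integers with sum $|K|$. There are a partition of $K$ into parts of these sizes and nonempty sets $E_i\subseteq D_i$ such that $E_i\not\subseteq E_j$ whenever $i$ and $j$ lie in different parts.*

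We now define the threshold:
$$d^*(n,k)=\min\{d\ge1:\ F_k(n-d,d)=V^n_k\}.$$
By Lemma 1, it is the least $d\ge1$ for which some $k$-balanced vector consists of $d$ ones and $W(d)$ further entries. It does not depend on the prior. It is at most the least $d$ with $d+W(d)\ge n$, and hence at most $\lceil n/2\rceil$.

**Theorem 2 (Threshold).** *If every receiver in $g$ has at least $d\ge1$ strangers, then*
$$V^+_k(g)\ge F_k(n-d,d).$$
*For $d\le n/2$, the network consisting of two clusters of sizes $n-d$ and $d$ attains equality.*

*Consequently, for $0\le d<n$, the equality $V_k^+(g)=V^n_k$ holds for all networks in which every receiver has at least $d$ strangers if and only if $d\ge d^*(n,k)$.*

**Example 1.** Let $n=9$, $k=5$ and $\lambda=1/3$. An entry of size at least $5$ belongs to every winning set, which gives $\nu_5=1$. Hence $F_5(8,1)=2/3$, and for $d=2$ only the vector $(4,3,1,1)$ can do better.

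For this vector, put $f_S=1/3$ on each of the three pairs containing the largest bloc, and $f_S=2/3$ on the set of the other three blocs. The total is $5/3$. The dual prices $(2/3,1/3,1/3,1/3)$ show that this is optimal, so $F_5(7,2)=8/9$. The vector $(4,1,1,1,1,1)$ of Section 1.1 is $5$-balanced. Thus $d^*(9,5)=3$. $\triangle$

To evaluate the threshold in general, let $\gamma(u)$ be the least positive integer $m$ with $m^m\ge u$. As $u\to\infty$, we have $\gamma(u)=\Theta(\log u/\log\log u)$.

**Theorem 3 (Size of the threshold).** *For $n/2\le k<n$, let*
$$L=\frac n{n-k}+\gamma\!\left(\frac n{\gcd(n,k)}\right).$$
*Then $W(d^*(n,k))=\Theta(L)$, and therefore*
$$d^*(n,k)=\log L+\tfrac12\log\log L+O(1).$$

The two terms of $L$ reflect two obstacles. Blocs must have size at most $n-k$, so that the sender can do without any one of them. There must also be enough blocs to produce the denominator of $k/n$. The theorem shows that, up to a constant factor in the number of blocs, there is no other obstacle. Three cases illustrate the range.

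| Critical mass | Threshold $d^*(n,k)$ |
|---|---|
| $k=n/2$, with $n\ge4$ even | $2$ |
| $k=(n+1)/2$, with $n$ odd | $\log\log n-\frac12\log\log\log n+O(1)$ |
| $k=n-1$ | $\min\{d\ge1:d+W(d)\ge n\}=\log n+\frac12\log\log n+O(1)$ |

In the first row, $(n/2-1,n/2-1,1,1)$ is balanced and $(n-1,1)$ is not. In the second, $\gcd(n,k)=1$. In the third, every entry must be at most $1$.

Away from unanimity, the loss from having fewer strangers than the threshold vanishes doubly exponentially, uniformly in $n$.

**Corollary 1 (Loss).** *For every $\varepsilon>0$ there is $d_0$, depending only on $\varepsilon$, with the following property. If $k\le(1-\varepsilon)n$ and every receiver in $g$ has at least $d\ge d_0$ strangers, then $V^+_k(g)\ge V^n_k-2^{-2^d}$.*

### 4.2 Hierarchical Networks

We return to the networks in the main theorem of KTZ.

**Definition 4 (Stellar network).** A single node is a stellar network and is its own *root*. A larger stellar network is formed from a disjoint union of at least two stellar networks by adding a new root linked to all their nodes. The *depth* is $0$ for a single node, and otherwise exceeds the largest depth of the constituents by one.

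**Theorem 4 (Stellar).** *Let $C$ be a stellar network of any depth on $c\le n$ receivers. The following are equivalent:*

*(a) every network $g$ on $N$ that has $C$ as a component satisfies $V^+_k(g)=V^n_k$;*

*(b) $d^*(n,k)\le c<n$.*

*Moreover, if $c>n-k$, then every such $g$ has $V_k(g)<V^n_k$. In particular, whenever $n/2<c<n$, every such $g$ has a beneficial extension with value $V^n_k$.*

Theorem 1 of KTZ is the case $k<c\le n-\ell$, where $\ell\ge1$ is the depth. Depth plays no role because the siblings at each level of a hierarchy are already strangers to one another. Only the root needs a stranger from outside.

**Example 2.** Take the depth-two network in Figure 2 of KTZ. Receiver $4$ is linked to $1,2,3,5,6$, and receiver $6$ is also linked to $3$ and $5$. Add one isolated receiver $7$, which is one outsider too few for their theorem. Now create every missing link except
$$\{4,7\},\quad\{3,5\},\quad\{1,2\},\quad\{1,6\},\quad\{2,6\}.$$
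No dominating pair remains, so the value is $V^7_k$. $\triangle$

For components with several hubs, we obtain the exact value of the best extension. A *center* of a component is a member linked to all its other members.

**Proposition 2 (Centers).** *Let $g$ have a component $C$ with $n/2\le|C|<n$ and set of centers $M$, and put $m=n-|C|$. Suppose some permutation of $C\setminus M$ maps each receiver to one of his strangers. Then*
$$V^+_k(g)=F_k(|M|,m).$$
*This equals $V^n_k$ if $|M|\le W(m)$, and is smaller than $V^n_k$ if $|M|>(n-k)W(m)$.*

The permutation exists in three cases of interest.

- A *constellation* is a stellar network of positive depth whose root is replaced by a set of centers. Siblings can be permuted cyclically.
- A *halo* is a cycle together with a center. If the cycle has at least four nodes, rotate it by two steps.
- In a cluster, $C\setminus M$ is empty.

For a constellation of depth $\ell$, Proposition 3 of KTZ asks for $\max\{\ell,|M|\}+1$ outside receivers. The condition $W(m)\ge|M|$ does not involve $\ell$ and needs only about $\log|M|$ of them. It is also necessary when $k=n-1$.

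### 4.3 Networks with No Beneficial Extension

KTZ leave open the problem of finding natural conditions under which no extension benefits the sender. Our results give necessary and sufficient conditions for two families.

**Corollary 2 (No gain).**

*(i) Suppose every receiver in $g$ has at least $d^*(n,k)$ strangers. Then $g$ has no beneficial extension if and only if its class sizes are $k$-balanced.*

*(ii) Suppose $g$ is a union of at least two clusters, with sizes $w$ and largest size $p$. Then $V_k(g)=\Phi_k(w)$ and $V^+_k(g)=F_k(p,n-p)$. Thus $g$ has no beneficial extension if and only if these two numbers agree.*

A *galaxy* is a network in which every component has a center, so that its classes are its components. Theorem 2 of KTZ gives a beneficial extension with value $V^n_k$ when all components have between $3$ and $\min\{k-1,n/2\}$ members and no union of them has size $k$. Our Theorem 2 and Corollary 2 allow all component sizes from $1$ to $n-d^*(n,k)$, and determine exactly when the gain is strict.

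**Remark 1.** Two statements in KTZ need a qualification. The strict gain for equal clusters in their Proposition 4 requires that the cluster size not divide $k$. For example, three disjoint pairs with $k=4$ already have value $V^6_4$. Their Corollary 2 must exclude the halo on four nodes, which is a cluster: with one outsider and $k=3$, we get $V_3^+(g)=F_3(4,1)=2\lambda$.

## 5 Conclusion

A sender who can add links recovers the value of private signaling in any network in which every receiver has a modest number of strangers. We have characterized this number exactly and evaluated it up to an additive constant. Below the threshold, the sender's guarantee is the value of a weighted voting problem.

Two questions remain. The bounds of Theorem 1 need not coincide when members of the kernel have different strangers, so we do not have a formula for $V^+_k(g)$ for every network. It would also be useful to know how much the sender can gain with a limited budget of new links.

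## Appendix A: Additional Results

### A.1 The Structure of the Kernel

The following facts are standard in the theory of critical independent sets (Larson, 2011; Levit and Mandrescu, 2012). We include a proof for completeness.

**Lemma 4.** *Let $K$ be the kernel of $g$, and put $A=D(K)$ and $R=N\setminus(K\cup A)$.*

*(i) $K\cap A=\emptyset$; that is, $K$ is a clique.*

*(ii) There is an injection $\mu:A\to K$ with $a\in D_{\mu(a)}$ for all $a\in A$.*

*(iii) There is a permutation $\tau$ of $R$ with $\tau(i)\in D_i$ for all $i\in R$.*

*Proof.* (i) A member of $K\setminus A$ has no stranger in $K$. So $D(K\setminus A)\subseteq A\setminus K$, and
$$\sigma(K\setminus A)\ge|K\setminus A|-|A\setminus K|=\sigma(K).$$
Minimality of $K$ gives $K\setminus A=K$.

(ii) For $B\subseteq A$, we have $D(K\setminus D(B))\subseteq A\setminus B$. Hence
$$\sigma(K)\ge\sigma(K\setminus D(B))\ge\sigma(K)-|K\cap D(B)|+|B|.$$
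Thus $|K\cap D(B)|\ge|B|$, and Hall's theorem gives $\mu$.

(iii) For $B\subseteq R$, the set $D(B)$ is disjoint from $K$. Hence
$$\sigma(K)\ge\sigma(K\cup B)=\sigma(K)+|B|-|D(B)\cap R|.$$
Hall's theorem gives an injection $\tau:R\to R$ with $\tau(i)\in D_i$. $\square$

### A.2 Short Balanced Vectors

Let $\beta(n,k)$ be the least number of entries in a $k$-balanced vector with sum $n$.

**Proposition 3.** *For $n/2\le k<n$, we have $\beta(n,k)=\Theta(L)$, with $L$ as in Theorem 3.*

*Proof.* Write $n'=n/\gcd(n,k)$.

**Lower bound.** Take a $k$-balanced vector $w$ with $\beta=\beta(n,k)$ entries, all positive, and let $S$ be its random set. Every entry is at most $n-k$, so $\beta\ge n/(n-k)$.

Consider the following system in the unknowns $u_1,\dots,u_\beta,\theta$:
$$\sum_iu_i=1,\qquad\sum_{i\in T}u_i=\theta\quad\text{for every }T\text{ in the support of }S.$$
It is solved by $u=w/n$ and $\theta=k/n$. Taking expectations over $S$ shows that *every* solution has $\theta=k/n$.

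All coefficients lie in $\{0,\pm1\}$. By Cramer's rule, the coordinates of a basic solution have a common denominator of at most $(\beta+1)!$. Hence $n'\le(\beta+1)^{\beta+1}$, so $\gamma(n')\le\beta+1$. It follows that $L\le3\beta$.

**Upper bound.** We proceed in five steps.

*Step 1: reduction.* Let $q=n-k$, and define $q$-balance as in Definition 2. Taking complements shows that $k$-balance and $q$-balance are equivalent. Balance is preserved when the entries, the sum and the quota are multiplied by a common positive integer. We may therefore assume $n=n'$.

A $q$-balanced vector with sum $n-q>q$ yields one with sum $n$, by appending an entry $q$. Indeed, select the new entry alone with probability $q/n$, and otherwise use the old random set. An old positive entry is then selected with probability $(1-\frac qn)\frac q{n-q}=\frac qn$.

At most $n/q$ such steps reduce the sum to the interval $[2q,3q]$. It thus suffices to find a $q$-balanced vector with $O(\gamma(n))$ entries when
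$$\rho:=q/n\in[1/3,1/2].$$

Let $s=2^t$ be the least power of two with $s\ge\max\{4,\gamma(n)\}$. Then $s\le2\gamma(n)$ and $s^s\ge n$. If $n<1000s$, use $n$ ones. Otherwise, choose a power of two $U\ge1$ with
$$1000s\le n/U<2000s.$$
Note that $U$ divides $s^s$.

*Step 2: a list of residues.* Let $H$ be a Sylvester–Hadamard matrix of order $s$, so that its entries are $\pm1$ and $H^\top H=sI$. We form a list $a=(a_1,\dots,a_m)$ of integers in $[0,U)$, specified modulo $U$. Equal values are kept as separate items. The list consists of:

- $\xi_j\equiv s^{j-1}$ for $1\le j\le s$;
- $\eta_i\equiv\sum_jH_{ij}\xi_j$ for $1\le i\le s$;
- for each of the two targets $b\in\{n,q\}$, the items
$$b_l\equiv2^lb\quad(0\le l<2t),\qquad h_l\equiv\sum_{j=1}^s\lfloor\delta_j/2^{t-l}\rfloor\,\xi_j\quad(1\le l\le t),$$
where the digits $\delta_j\in\{0,\dots,s-1\}$ are chosen so that $s^2b\equiv\sum_j\delta_js^{j-1}$;
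- one last item that makes the sum of the list divisible by $U$.

The length of the list is $m=2s+6t+1\le6s$. We write $e(\cdot)\in\mathbb R^m$ for the unit vector of an item, and $\mathbf 1$ for the all-ones vector.

A *relation* is a vector $r\in\{-2,\dots,2\}^m$ with $a\cdot r\equiv0\pmod U$. For $v\in\mathbb R^m$, let $\|v\|$ be the minimum of $\sum_r|\alpha_r|$ over all expressions $v=\sum_r\alpha_rr$ as a real combination of relations. Put $\|v\|=\infty$ if there is no such expression. This function is subadditive and homogeneous. The last item ensures that $\|\mathbf 1\|\le1$.

*Step 3: both targets satisfy $\|e(b_0)\|\le3$.* Put $e(\xi_{s+1})=0$. Since $H^\top H=sI$ and $U\mid s^s$, the vectors
$$r_i=e(\eta_i)-\sum_jH_{ij}e(\xi_j),\qquad r'_j=\sum_iH_{ij}e(\eta_i)-e(\xi_{j+1})$$
are relations. They satisfy
$$r'_j-\sum_iH_{ij}r_i=s\,e(\xi_j)-e(\xi_{j+1}).$$
Hence $s\|e(\xi_j)\|\le s+1+\|e(\xi_{j+1})\|$. Downward induction gives $\|e(\xi_j)\|\le2$ for all $j$.

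Fix a target $b$, and put $e(h_0)=0$. For each $1\le l\le t$, there are $\epsilon_j\in\{0,1\}$ such that
$$e(h_l)-2e(h_{l-1})-\sum_j\epsilon_je(\xi_j)$$
is a relation. Thus $\|e(h_l)\|\le2\|e(h_{l-1})\|+2s+1$, which gives
$$\|e(h_t)\|\le(2^t-1)(2s+1)\le2s^2.$$

Since $h_t\equiv2^{2t}b$, we may also call this item $b_{2t}$. Each $2e(b_l)-e(b_{l+1})$ is then a relation, so $\|e(b_l)\|\le\frac12(1+\|e(b_{l+1})\|)$. Therefore
$$\|e(b_0)\|\le1+2^{-2t}\cdot2s^2=3.$$

*Step 4: balance modulo $U$.* Let $e^{(n)}$ and $e^{(q)}$ be the vectors $e(b_0)$ for the two targets. Put
$$\kappa=36\cdot\mathbf 1+e^{(n)},\qquad z^0=\lfloor36\rho\rfloor\cdot\mathbf 1+e^{(q)}.$$
Then $a\cdot\kappa\equiv n$ and $a\cdot z^0\equiv q$ modulo $U$. Also
$$\|\rho\kappa-z^0\|\le1+\tfrac32+3<6.$$

Write $\rho\kappa-z^0=\sum_r\alpha_rr$ with $\sum_r|\alpha_r|\le6$. Define a random integer vector $z$ as follows. For each relation $r$, take $z=z^0+6\operatorname{sgn}(\alpha_r)r$ with probability $|\alpha_r|/6$. With the remaining probability, take $z=z^0$. Since $12\le\lfloor36\rho\rfloor\le18$, we obtain
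$$\mathbb E z=\rho\kappa,\qquad a\cdot z\equiv q\pmod U,\qquad0\le z_j\le31\le\kappa_j\quad\text{for all }j.$$

*Step 5: exact balance.* Let $\Gamma=\sum_j\kappa_j=36m+1\le217s$. Define the integers
$$J=\frac{n-a\cdot\kappa}U,\qquad Z=\frac{q-a\cdot z}U.$$
Since $0\le a_j<U$, we have $3\Gamma\le1000s-\Gamma\le J<2000s$. Moreover,
$$Z-\rho J=\frac{a\cdot(\rho\kappa-z)}U.$$
So $\mathbb EZ=\rho J$ and $|Z-\rho J|\le\Gamma\le J/3$. In particular, $0\le Z\le J$.

Take $\kappa_j$ copies of $a_j$ for each $j$, together with $J$ copies of $U$. These entries sum to $n$. Given $z$, select uniformly at random $z_j$ of the copies of $a_j$ for each $j$, and $Z$ of the copies of $U$. The selected entries always sum to $q$, and every entry is selected with probability $\rho$. The vector is therefore $q$-balanced, and it has $\Gamma+J<2217s=O(\gamma(n))$ entries. $\square$

## Appendix B: Proofs

*Proof of Lemma 1.* Any feasible $f$ in (1) satisfies
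$$k\sum_Sf_S\le\sum_Sf_S\,w(S)=\sum_tw_t\sum_{S\ni t}f_S\le n.$$
So $\nu_k(w)\le n/k$. Equality holds throughout exactly when $f$ is supported on sets of weight $k$ and $\sum_{S\ni t}f_S=1$ whenever $w_t>0$. This says that the probabilities $kf_S/n$ satisfy Definition 2.

If an entry is split, replace it by both pieces in every set that contains it. This preserves feasibility and the objective. $\square$

*Proof of Proposition 1.* (i) Let $f$ be optimal in (1). The sender first assigns a bit to each part. In state $X$, every part gets $1$. In state $Y$, exactly the parts in $S$ get $1$ with probability $\lambda f_S/(1-\lambda)$, and with the remaining probability every part gets $0$. This is possible because $\lambda\sum_Sf_S\le\lambda n/k<1-\lambda$.

Let $b_i$ be the bit of the part containing $i$. Then
$$\Pr(Y,\,b_i=1)\le\lambda=\Pr(X,\,b_i=1).$$
So a receiver who learns only $b_i$ chooses $x$ exactly when $b_i=1$.

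Independently for each $i$, draw bits $(r_{ij})_{j\in N_i(g)}$ uniformly subject to $\sum_jr_{ij}\equiv b_i\pmod2$. Send receiver $j$ the message $(r_{ij})_{i\in N_j(g)}$. A receiver $h$ then observes $r_{ij}$ exactly when $j\in N_i(g)\cap N_h(g)$. There are two cases.

- If $N_i(g)\not\subseteq N_h(g)$, he sees a proper subset of the shares of $b_i$. These are uniform whatever $b_i$ is.
- If $N_i(g)\subseteq N_h(g)$, then $i$ and $h$ lie in the same part, so $b_i=b_h$.

Thus $h$ can compute $b_h$, and the distribution of his observation, given the state and all bits, depends only on $b_h$. He therefore chooses $x$ exactly when $b_h=1$. The sender earns $\lambda+\lambda\sum_Sf_S=\Phi_k(w)$.

(ii) Fix an experiment, and let $P_i$ be the event that $i$ chooses $x$. Let $T=\{i_1,\dots,i_p\}$ be a chain, ordered so that $N_{i_1}(g)\subseteq\dots\subseteq N_{i_p}(g)$. The event
$$Q_l=P_{i_l}\setminus(P_{i_1}\cup\dots\cup P_{i_{l-1}})$$
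is determined by what $i_l$ observes, and he chooses $x$ on it. Hence $\Pr(Y,Q_l)\le\Pr(X,Q_l)$. These events are disjoint, so summing gives
$$\Pr\Big(Y,\ \bigcup_{i\in T}P_i\Big)\le\lambda.$$

For $S\subseteq N$ with $|S|\ge k$, let $\lambda f_S$ be the probability that the state is $Y$ and exactly the members of $S$ choose $x$. Then
$$f\ge0,\qquad\sum_{S:\,S\cap T\ne\emptyset}f_S\le1\quad\text{for every chain }T.\tag{2}$$
The sender's payoff is at most $\lambda(1+\sum_Sf_S)$. Singletons are chains, so (2) defines a compact polytope, and
$$V_k(g)\le\lambda\Big(1+\max_{f\text{ satisfying (2)}}\sum_Sf_S\Big).\tag{3}$$
Now suppose every part is a chain. Move the mass $f_S$ to the set of parts that meet $S$, which has weight at least $k$. By (2), the result is feasible in (1). Hence $V_k(g)\le\Phi_k(w)$.

(iii) Sufficiency follows from (i) and Lemma 1. Conversely, suppose $V_k(g)=V^n_k$. By (3), some $f$ satisfying (2) has $\sum_Sf_S\ge n/k$. Then
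$$n\le k\sum_Sf_S\le\sum_S|S|f_S=\sum_i\sum_{S\ni i}f_S\le n.$$
So every set in the support of $f$ has size $k$, and $\sum_{S\ni i}f_S=1$ for every $i$.

If $i$ dominates $j$, apply (2) to the chain $\{i,j\}$. It shows that no set in the support contains exactly one of them. Every such set is therefore a union of classes, and the probabilities $kf_S/n$ show that $w$ is $k$-balanced. $\square$

*Proof of Lemma 2.* Take $A,R,\mu,\tau$ from Lemma 4. Call a family $(E'_i)_{i\in K}$ *admissible* if $\emptyset\ne E'_i\subseteq D_i$ for all $i$, and $E'_i\subseteq E'_j$ implies $E_i\subseteq E_j$. The given family is admissible.

Choose an admissible family that maximizes the number of $a\in A$ with $E'_{\mu(a)}=\{a\}$ and, subject to this, minimizes $\sum_i|E'_i|$. For $a\in A$, put
$$E'_a=\{i\in K:a\in E'_i\}.$$

*Each $E'_a$ is nonempty.* Otherwise, replace $E'_{\mu(a)}$ by $\{a\}$. The other sets in the family are nonempty and avoid $a$, so they are incomparable with $\{a\}$. The new family is admissible and improves the first objective, a contradiction.

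*For distinct $a,b\in A$, we have $E'_a\not\subseteq E'_b$.* Otherwise, every set of the family that contains $a$ also contains $b$. Delete $b$ from all sets that contain $a$, and call the new family $(E''_i)$. Its sets are nonempty. Suppose $E''_i\subseteq E''_j$.

- If $a\notin E'_i$, then $E'_i=E''_i\subseteq E'_j$.
- If $a\in E'_i$, then $a\in E'_j$, so $b\in E'_j$. Hence $E'_i=E''_i\cup\{b\}\subseteq E'_j$.

The new family is therefore admissible. No singleton was altered, so the first objective has not decreased. The total size has strictly decreased because $E'_a\ne\emptyset$. This is a contradiction.

It remains to treat $R$. The permutation $\tau$ has no fixed point. Divide each of its even cycles into consecutive pairs, and let $E'_i$ consist of the partner of $i$. On each odd cycle, let $E'_i=\{\tau(i),\tau^{-1}(i)\}$. Two nodes of a cycle have the same pair of neighbors only if its length is four. So the sets $E'_i$ for $i\in R$ are nonempty and pairwise incomparable.

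We have now defined $E'_i\subseteq D_i(g)$ for every $i\in N$, and $j\in E'_i$ holds if and only if $i\in E'_j$. Hence there is a network $g'\supseteq g$ with $D_i(g')=E'_i$ for all $i$.

For members of $K$, $A$ and $R$, these sets are nonempty subsets of the disjoint sets $A$, $K$ and $R$, respectively. Thus there is no domination between the three groups. We have excluded it within $A$ and within $R$. Within $K$, admissibility gives the claim. $\square$

*Proof of Lemma 3.* Put $r=\lceil d/2\rceil$. Each $D_i$ has at least $\binom dr=W(d)$ subsets of size $r$.

We fill the parts one after another. While the current part is not full, take an unassigned $i$ and an $r$-element set $E\subseteq D_i$ that has not been used before. Starting with $i$, go through the unassigned $j$ with $E\subseteq D_j$. Put each into the current part and set $E_j=E$. Stop when no such $j$ remains or the part is full.

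An unused set $E$ is always available. Indeed, if a used set is contained in $D_i$ for a still unassigned $i$, its round must have ended by filling an earlier part. There are at most $W(d)-1$ such sets.

Each set is used in only one part. Members of different parts therefore receive different sets of the same size $r\ge1$, and such sets are incomparable. $\square$

*Proof of Theorem 1.* If $K=\emptyset$, Lemma 2 gives a network $g'\supseteq g$ with no dominating pair. Its value is $V^n_k$ by Proposition 1(iii).

Otherwise, let $w_1,\dots,w_{W(d)}$ attain $F_k(|K|,d)$. Apply Lemma 3 and then Lemma 2. In the resulting network, every dominating pair lies within one of the parts of $K$. Treat the receivers outside $K$ as singleton parts. Proposition 1(i) gives $V^+_k(g)\ge F_k(|K|,d)$.

For the upper bound we prove a more general statement. For every $T\subseteq N$ and $d'\ge1$,
$$|D(T)|\le d'\quad\Longrightarrow\quad V^+_k(g)\le F_k(|T|,d').\tag{4}$$
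Partition the subsets of $D(T)$ into at most $W(d')$ families, each totally ordered by inclusion. For $g'\supseteq g$ and $i\in T$, we have $D_i(g')\subseteq D(T)$. So $T$ splits into at most $W(d')$ chains of $g'$. Treat the other receivers as singleton chains and apply Proposition 1(ii). This proves (4). The theorem uses the case $T=K$. $\square$

*Proof of Theorem 2.* If the kernel $K$ is empty, then $V^+_k(g)=V^n_k$. Otherwise, Lemma 4(i) gives $|K|\le n-|D(K)|\le n-d$. By Theorem 1,
$$V^+_k(g)\ge F_k(|K|,d)\ge F_k(n-d,d).$$
For $d\le n/2$, every receiver in the two-cluster network has at least $d$ strangers. Applying (4) to the cluster of size $n-d$ gives equality.

The function $F_k(n-d,d)$ is nondecreasing in $d$, so $d\ge d^*(n,k)$ is sufficient. If $1\le d<d^*(n,k)$, then $d\le n/2$, and the two-cluster network is a counterexample. For $d=0$, take the complete network, whose single class has more than $n-k$ members. $\square$

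*Proof of Theorem 3.* Write $d^*=d^*(n,k)$ and $\beta=\beta(n,k)$. By the definition of $d^*$,
$$\beta\le d^*+W(d^*)\le2W(d^*).$$
If $1\le d<n$ and $W(d)\ge\beta$, then $F_k(n-d,d)\ge F_k(n,d)=V^n_k$. So either $d^*=1$ or $W(d^*-1)<\beta$. In both cases $W(d^*)\le2\beta$.

Proposition 3 now gives $2^{d^*}/\sqrt{d^*}=\Theta(L)$. Taking logarithms,
$$d^*=\log L+\tfrac12\log d^*+O(1).$$
Since $L\ge4$, this implies $d^*=\Theta(\log L)$. Hence $\log d^*=\log\log L+O(1)$, and the formula follows. $\square$

*Proof of Corollary 1.* Put
$$B=12\cdot2^{2^d},\qquad u=\lceil n/B\rceil,\qquad n_0=\lfloor n/u\rfloor,\qquad k_0=\lceil k/u\rceil.$$
Then $n_0\le B$ and $k_0\ge n_0/2$. If $n\le B$, then $(n_0,k_0)=(n,k)$. Otherwise $u\le2n/B$, and
$$\frac nk-\frac{n_0}{k_0}\le\frac nk-\frac{n-u}{k+u}=\frac{u(n+k)}{k(k+u)}\le\frac{6u}n\le2^{-2^d}.$$
In both cases $n_0/k_0\ge n/k-2^{-2^d}$, which is at least $1+\varepsilon/2$ for large $d$. Hence $k_0<n_0$ and $n_0/(n_0-k_0)\le1+2/\varepsilon$.

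By Proposition 3, there is a $k_0$-balanced vector with sum $n_0$ whose number of entries is
$$O\big(1/\varepsilon+\gamma(B)\big)=O\big(1/\varepsilon+2^d/d\big).$$
This is at most $W(d)-1$ once $d$ is large in terms of $\varepsilon$.

Multiply the entries by $u$ and append the entry $n-un_0$. Since $uk_0\ge k$, the resulting vector $w$ has $\nu_k(w)\ge n_0/k_0$. By Theorem 2,
$$V^+_k(g)\ge F_k(n-d,d)\ge F_k(n,d)\ge\Phi_k(w)\ge V^n_k-2^{-2^d}.\qquad\square$$

*Proof of Theorem 4.* Let $r$ be the root of $C$. There is a permutation of $C\setminus\{r\}$ that maps each receiver to a stranger. To construct it, permute the roots of the constituent stellar networks cyclically, and proceed inductively inside each constituent. This works because there are at least two constituents and no links between them.

Assume (b), and let $K$ be the kernel of $g$. By Theorem 1, we may suppose $K\ne\emptyset$, so that $\sigma(K)>0$. Being a clique, $K$ lies in $C$ or in $N\setminus C$.

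If $K\subseteq C$, then $D(K)$ contains $N\setminus C$ and the image of $K\setminus\{r\}$ under the permutation. This gives
$$|D(K)|\ge(n-c)+|K|-1\ge|K|,$$
a contradiction. Hence $K\subseteq N\setminus C$, and each member of $K$ has at least $c$ strangers. Theorem 1 and $c\ge d^*(n,k)$ yield
$$V^+_k(g)\ge F_k(|K|,c)\ge F_k(n-c,c)=V^n_k.$$

Now suppose (b) fails. If $c=n$, the root dominates everyone else in every $g'\supseteq g$. There is then a single class, and $V^+_k(g)<V^n_k$ by Proposition 1(iii). If $c<d^*(n,k)$, let $N\setminus C$ be a cluster. Applying (4) to this cluster gives $V^+_k(g)\le F_k(n-c,c)<V^n_k$. So (a) fails in both cases.

Finally, in $g$ the root dominates all other members of $C$. If $c>n-k$, some class therefore has more than $n-k$ members, and Proposition 1(iii) gives $V_k(g)<V^n_k$. The last assertion follows because $c>n/2$ implies both $c\ge\lceil n/2\rceil\ge d^*(n,k)$ and $c>n-k$. $\square$

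*Proof of Proposition 2.* Since $D(M)\subseteq N\setminus C$, inequality (4) gives $V^+_k(g)\le F_k(|M|,m)$.

For the reverse inequality, we may assume that the kernel $K$ is nonempty, so that $\sigma(K)>0$. If $K\subseteq N\setminus C$, then $\sigma(K)\le m-|C|\le0$. Since $K$ is a clique, it follows that $K\subseteq C$. The permutation gives $|D(K)|\ge m+|K\setminus M|$, and hence
$$0<\sigma(K)\le|K\cap M|-m\le\sigma(K\cap M).$$
Minimality of $K$ gives $K\subseteq M$. By Theorem 1,
$$V^+_k(g)\ge F_k(|K|,m)\ge F_k(|M|,m).$$

If $|M|\le W(m)$, this value is $V^n_k$. If $|M|>(n-k)W(m)$, every vector in the definition of $F_k(|M|,m)$ has an entry above $n-k$. None is then $k$-balanced, so the value is below $V^n_k$. $\square$

*Proof of Corollary 2.* (i) Theorem 2 gives $V^+_k(g)=V^n_k$. The claim follows from Proposition 1(iii).

(ii) Each cluster is both a class and a chain. Parts (i) and (ii) of Proposition 1 give $V_k(g)=\Phi_k(w)$. If $p\ge n/2$, apply Proposition 2 to the largest cluster. If $p<n/2$, every receiver has at least $\lceil n/2\rceil$ strangers, so $V^+_k(g)=V^n_k$ by Theorem 2. In that case also $F_k(p,n-p)=V^n_k$, because $p\le W(n-p)$. $\square$
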